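# On How Long Reweighting Can Avoid Hard Instances in Linear Adversarial Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu et al. (2024) trace adversarial overfitting to hard instances. As a remedy, they weight each instance by the model's confidence and normalize the weights within each mini-batch. We determine how long such a remedy can last, for logistic regression on robustly separable data trained by constant-step SGD without weight decay.

Suppose that batches of size $B$ are drawn with replacement. Under *every* normalized weighting rule, the robust error is at least $q$ in only $O(q^{-B}\log T)$ of the first $T$ steps in expectation. On a finite training set, every such rule converges to the robust max-margin direction. A two-point example with $q\le 1/100$ shows that the rule of Liu et al. attains the delay $q^{-B}$. Without replacement, at most $B-1$ instances can be ignored forever, and this number is attained.

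We then give a high-dimensional Gaussian mixture and an $l_2$ budget for which the same threshold governs the test error. Started from the classifier of the easy instances, the rule keeps an asymptotically optimal robust test error for about $q^{-B}$ steps. Over longer runs, the robust test error of every normalized rule is close to one at almost all steps.

**Keywords:** adversarial training, overfitting, instance reweighting, implicit bias, batch size.

## 1 Introduction

Adversarial training (Madry et al., 2018) is the standard way to obtain robust classifiers, but its robust test error often rises late in training (Rice et al., 2020). Liu et al. (2024) argue that this happens when the model starts to fit its hardest training instances, and that successful remedies avoid fitting them. Their Algorithm 1 gives each instance a weight proportional to the predicted probability of its label under attack. The weights in a mini-batch sum to one.

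Their theory covers only unweighted training, which for a linear model converges to the max-margin direction. This leaves open whether reweighting really avoids hard instances, and whether a better rule could avoid them for longer.

We answer both questions for linear models. A batch that contains only misfit instances must give them its entire weight. If a fraction $q$ of the data is misfit, such a batch appears once in about $q^{-B}$ steps. These rare batches limit every rule, even one that knows which instances are hard. The harder task is to show that the rule of Liu et al. reaches this limit, although it gives positive weight to every hard instance it sees.

**Contributions.** All results assume robust separability and a constant step size, with no weight decay or momentum.

1. For every normalized rule, sampling with replacement gives an average robust error of $O((\log T/T)^{1/B})$ and, on finite data, convergence to the robust max-margin direction (Theorems 2 and 3).
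2. For the rule of Liu et al., the exponent $1/B$ is attained from zero initialization (Theorem 4). We also give a margin condition, sharp up to a boundary case, under which the rule can ignore a given set of misfit instances (Theorem 5).
3. In their Gaussian mixture model, with a suitable budget and a warm start, the rule postpones adversarial overfitting from about $n\log n$ steps to about $q^{-B}$ steps. No normalized rule improves this exponent (Theorem 6).
4. Their other remedy, adaptive targets, also converges to the max-margin direction in full-batch training with small steps, provided the true label keeps a positive share of the target (Proposition 7).

**Notation and terminology.** We absorb the label into the input and write $x$ for $yx\in\mathbb R^m$. The norm $\|\cdot\|$ is Euclidean, $\hat w=w/\|w\|$, and $\sigma(z)=1/(1+e^{-z})$. The adversarial budget is $\{\Delta:\|\Delta\|_p\le\epsilon\}$ with $1\le p\le\infty$. The *adversarial margin* is
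$$z_w(x)=\min_{\|\Delta\|_p\le\epsilon}\langle w,x+\Delta\rangle ,$$
and $x'=x+\Delta$ denotes any minimizer. An instance is *misfit* if $z_w(x)\le0$. We write $\mathrm{Err}(w)$ for the misfit probability under the distribution $\mathcal D$ from which batches are drawn. This is the robust training error if $\mathcal D$ is uniform on $n$ training instances, and the robust test error if every batch is fresh data.

## 2 Related Work

On separable data, logistic regression converges to the max-margin direction under gradient descent (Soudry et al., 2018) and SGD (Nacson et al., 2019). Li et al. (2019) and Liu et al. (2024) treat adversarial training, and Feng and Paudice (2026) study it with large steps. Our upper bound adapts the perceptron argument of Novikoff (1962), which Wu et al. (2024) use for large-step logistic regression. Comparing the growth of $\|w\|$ with that of $(1+\delta)\langle w,u\rangle$ follows an idea of Ji et al. (2020).

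Byrd and Lipton (2019) observed that the effect of fixed importance weights fades during training, and Xu et al. (2021) proved this for linear models. Zhai et al. (2023) allow changing weights. They prove convergence for small steps when every weight tends to a positive limit. Under a weaker condition, they identify the limiting direction provided that it exists and the training error vanishes. These hypotheses exclude a rule that succeeds in suppressing hard instances. Theorem 3 needs only normalization and allows any constant step size.

The closest work is that of Shah et al. (2020), whose SGD variant uses only the lowest-loss instance in each batch. Their selection probabilities already show that, without replacement, the $B-1$ currently highest losses are not selected. The quantity $q^B$ appears in their bound on the bias caused by outliers. Their analysis concerns that one rule under strong convexity. We bound the time to fit for all normalized rules, show that a soft rule attains the bound, and connect it to the robust test error.

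## 3 A Model of Adaptive Training

**Assumption 1.** Every perturbed instance has norm at most $R$, and the robust margin
$$\gamma=\max_{\|v\|=1}\ \inf_{x\in\operatorname{supp}\mathcal D}z_v(x)$$
is positive.

By concavity and homogeneity, the maximizer $u$ is unique. For $p=2$ it is the ordinary max-margin direction. We write $\gamma_K$ and $u_K$ for the margin and direction of a subset $K$ of the data.

At step $t$ we draw a batch $x_{t,1},\dots,x_{t,B}$ independently of the past. It consists either of independent draws (*with replacement*) or of a uniform $B$-subset of the training set (*without replacement*). With $z_{t,k}=z_{w_t}(x_{t,k})$, the update is
$$w_{t+1}=w_t+\alpha\sum_{k=1}^B\omega_{t,k}\,\sigma(-z_{t,k})\,x'_{t,k}.\tag{1}$$
This is a gradient step on the weighted logistic loss, with the weights held fixed during differentiation.

A *normalized rule* is any choice of $\omega_{t,k}\ge0$ with $\sum_k\omega_{t,k}=1$. It may depend on the batch, the whole past and $\mathcal D$. Vanilla adversarial training takes $\omega_{t,k}=1/B$. The rule of Liu et al., which we call the *confidence rule*, takes
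$$\omega_{t,k}=\frac{\sigma(z_{t,k})}{\sum_l\sigma(z_{t,l})}.$$

## 4 Normalized Weights Lead to Fitting Hard Instances

Define
$$G(T)=\frac{1+\alpha R^2+2\gamma\|w_0\|+2\log(1+\alpha\gamma^2T)}{\alpha\gamma^2}.$$

**Theorem 2.** *Under Assumption 1, the following hold for every normalized rule, step size $\alpha>0$ and initial point.*

*(a) With replacement, for every $q\in(0,1]$,*
$$\mathbb E\,\#\{t<T:\mathrm{Err}(w_t)\ge q\}\le 2G(T)\,q^{-B},\qquad \frac1T\sum_{t<T}\mathbb E\,\mathrm{Err}(w_t)\le\Big(\frac{2G(T)}T\Big)^{1/B}.$$

*(b) Without replacement, the expected number of steps $t<T$ with at least $B$ misfit training instances is at most $2G(T)\binom nB$. In particular, almost surely at most $B-1$ instances stay misfit forever.*

The proof is in Appendix B.1. It also shows that vanilla training has average error at most $2G(T)/T$ for every $B$. The next theorem says that reweighting leaves the limit unchanged.

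**Theorem 3.** *Let a finite training set satisfy Assumption 1 and be sampled with replacement. For every normalized rule, step size and initial point, $\|w_t\|\to\infty$ and $\hat w_t\to u$ almost surely.*

Appendix B.2 contains the proof. In the limit, every rule therefore inherits whatever harm the hard instances do to the max-margin classifier.

## 5 Theoretical Analysis of the Confidence Rule

### 5.1 Training from Scratch

**Theorem 4.** *Let $B\ge1$, $0<q\le1/100$, $0<\gamma_0\le1/500$, $0\le\epsilon\le\gamma_0$ and $0<\alpha\le1$. Let $\mathcal D$ put mass $1-q$ on $(1/2,0)$ and mass $q$ on $(-1,8\gamma_0)$. For every $p$, Assumption 1 holds with $R=2$ and $\gamma\ge\gamma_0$. With replacement and $w_0=0$, the confidence rule satisfies*
$$\mathbb E\,\#\{t<T:\mathrm{Err}(w_t)\ge q\}\ge\frac T2\qquad\text{for}\quad T=\Big\lfloor\frac{q^{-B}}{10^4\alpha\gamma_0^2}\Big\rfloor .$$

We prove this in Appendix B.3. Theorem 2 forbids the same inequality, for any normalized rule, once $T$ is larger by a factor $O(B\log(1/q))$. So the delay is $q^{-B}/(\alpha\gamma_0^2)$ up to that factor. Equivalently, for all large $T$ the worst-case average error is at least $\frac12(10^4\alpha\gamma_0^2T)^{-1/B}$.

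### 5.2 Fine-Tuning a Pretrained Model

We next ask which instances can be ignored in a general training set. Partition it into nonempty sets $K$ (kept) and $H$ (hard). Let $q=|H|/n$, and let $\tau_H$ be the index of the first batch contained in $H$. Under either sampling scheme, $\mathbb P(\tau_H<T)\le Tq^B$ for every integer $T\ge1$.

**Theorem 5.** *Let a finite training set satisfy Assumption 1, with $z_{u_K}(x)<0$ for all $x\in H$. Run the confidence rule with either sampling scheme.*

*(a) Suppose that $z_{u_K}(x)<-\gamma_K$ for all $x\in H$, and fix $\zeta>0$. There is a constant $L$, independent of $B$, with the following property. If $w_0=Mu_K$ with $M\ge L(1+\log B)$, then with probability at least $1-\zeta$, every $w_t$ with $t\le\tau_H$ misfits all of $H$ and satisfies $\|\hat w_t-u_K\|\le\zeta$. If sampling is without replacement and $|H|\le B-1$, then $\tau_H=\infty$, and $\hat w_t\to u_K$ almost surely on this event.*

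*(b) If $z_{u_K}(x)>-\gamma_K$ for some $x\in H$, then $\mathbb P(\hat w_t\to u_K)=0$ for every initial point.*

The proof is in Appendix B.4. Copies of the two points of Theorem 4 satisfy the condition in (a), since $\gamma_K=1/2-\epsilon$ and $z_{u_K}=-1-\epsilon$ on $H$. Hence the number $B-1$ in Theorem 2(b) is attained.

For $p=2$, the condition reads $\langle u_K,x\rangle<2\epsilon-\gamma_K^{\rm clean}$, where $\gamma_K^{\rm clean}$ is the ordinary margin of $K$. A larger budget thus lets the rule ignore more instances. Once $\epsilon>\gamma_K^{\rm clean}/2$, these can include instances that are correctly classified without the attack.

## 6 Case Study and Discussion

### 6.1 Adversarial Overfitting in a Gaussian Mixture

We take the mixture of Liu et al. with two modes, rescaled by $1/\sqrt m$:
$$x\sim\mathcal N(r_k\eta,\ I/m),\qquad\|\eta\|=1.$$
The hard mode $k=1$ has probability $q$. Let $K$ be the set of training instances from the easy mode $k=2$.

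**Theorem 6.** *Fix $q\in(0,1/2]$, $\zeta\in(0,1)$ and $\alpha>0$. There are constants $r,\nu,L>0$ with the following property. Let $n\to\infty$ with $m/n^2\to\infty$, $B\le n$ and $B/\log n\to\infty$. Draw $n$ training instances with $r_1=1/\sqrt m$ and $r_2=r/\sqrt n$. Train with replacement under the $l_2$ budget $\epsilon=\nu/\sqrt n$, starting from $w_0=(L\sqrt n\log n)\,u_K$. Then Assumption 1 and each of the following statements hold with probability tending to one.*

*(a) The confidence rule has robust test error $q+o(1)$ at every step $t\le q^{-(1-\zeta)B}$. No $w$ has robust test error below $q-o(1)$.*

*(b) For any normalized rule and any $T\ge q^{-(1+\zeta)B}$, the robust test error is $1-o(1)$ at all but $o(T)$ of the first $T$ steps.*

*(c) For vanilla adversarial training, the conclusion of (b) holds as soon as $T/(n\log n)\to\infty$.*

Appendix B.5 gives the proof. The initial margins are only $O(\log n)$, so the plateau in (a) does not come from starting with exponentially small gradients. The budget is chosen according to $\zeta$, so the theorem is an example and does not describe every mixture.

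The result supports the confidence rule at practical batch sizes: for $q=0.1$ and $B=128$, the time scale $q^{-B}$ is $10^{128}$. It also shows that this protection depends on the batch size. For $B=4$, the factor $q^{-B}$ in Theorem 2 is only $10^4$.

### 6.2 Adaptive Targets

The second remedy of Liu et al. replaces the label by a mixture. The one-hot label has weight $\beta$. The rest goes to a moving average, with momentum $\rho$, of the model's adversarial predictions. We initialize this average at the label, as Huang et al. (2020) do.

**Proposition 7.** *Let a finite training set satisfy Assumption 1. Consider full-batch training with adaptive targets and uniform weights, where $\beta\in(0,1]$, $\rho\in[0,1)$ and $\alpha R^2\le\beta(1-\rho)/4$. Then $\sum_{t<T}\mathrm{Err}(w_t)\le4G(T)/\beta$, and $\hat w_t\to u$.*

The proof is in Appendix B.6. In this setting, adaptive targets weaken the guarantee for vanilla training by a factor of only $2/\beta$.

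## 7 Conclusion

For linear models on robustly separable data sampled with replacement, normalized reweighting postpones the fitting of hard instances but cannot prevent it. The longest possible delay is about $q^{-B}$, and the confidence rule already attains it. Exceeding this limit requires leaving the framework, for example by letting the total weight of a batch vanish, removing instances or regularizing. We have not treated deep networks, or the mixture of Theorem 6 from zero initialization.

## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $c_{t,k}$ | The coefficient $\omega_{t,k}\sigma(-z_{t,k})$ in (1) |
| $C_t$ | The total $\sum_kc_{t,k}\in[0,1]$ |
| $C_t^K,\ C_t^H$ | The parts of $C_t$ from instances in $K$ and outside $K$ |
| $A_t^H$ | The accumulated coefficient $\alpha\sum_{t'<t}C_{t'}^H$ |
| $\mathbb E_t$ | Expectation given everything before batch $t$ is drawn |

## Appendix B. Proofs in Theoretical Analysis

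We use the conditional Borel–Cantelli lemma (Freedman, 1973) in the following form.

**(BC)** If $X_t\in[0,1]$ is determined by the end of step $t$, then almost surely $\sum X_t$ and $\sum\mathbb E_tX_t$ converge or diverge together. When they diverge, the ratio of their partial sums tends to one.

The map $w\mapsto z_w(x)$ is positively homogeneous and $R$-Lipschitz. Since $\sigma(-z)\le e^{-z}$ and $(z-\theta)e^{-z}\le e^{-\theta-1}$, all real $z,\theta$ satisfy
$$z\sigma(-z)\le\theta\sigma(-z)+e^{-\theta}/2.\tag{2}$$
Also, $\sigma'(z)=\sigma(z)\sigma(-z)$ lies between $e^{-|z|}/4$ and $e^{-|z|}$.

Under the confidence rule, $c_{t,k}=\sigma'(z_{t,k})/\sum_l\sigma(z_{t,l})\ge\sigma'(z_{t,k})/B$. Each training instance $x$ appears $B/n$ times per batch on average. Therefore
$$\mathbb E_t[\text{total coefficient of }x]\ge \frac{e^{-|z_{w_t}(x)|}}{4n}.\tag{3}$$

### B.1 Proof of Theorem 2

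**Lemma 8.** *If the weights in each batch are nonnegative and sum to at most one, then $\sum_{t<T}C_t\le G(T)$ for every sequence of batches.*

*Proof.* Let $A=\alpha\sum_{t<T}C_t$ and $\theta=\log(1+\alpha\gamma^2T)$. By (1), (2) and $C_t\le1$,
$$\|w_{t+1}\|^2\le\|w_t\|^2+(2\theta+\alpha R^2)\alpha C_t+\alpha e^{-\theta}.$$
Summing gives $\|w_T\|^2\le\|w_0\|^2+(2\theta+\alpha R^2)A+\gamma^{-2}$. On the other hand, $\|w_T\|\ge\langle w_T,u\rangle\ge\gamma A-\|w_0\|$.

If $\gamma A\le\|w_0\|$, the claim holds. Otherwise we square the last inequality and find that $X=\gamma^2A$ satisfies
$$X^2\le(2\theta+\alpha R^2+2\gamma\|w_0\|)X+1.$$
Hence $X\le\alpha\gamma^2G(T)$. ∎

Under a normalized rule, a batch of misfit instances has $C_t\ge1/2$. So at most $2G(T)$ of the first $T$ batches are entirely misfit.

With replacement, such a batch has conditional probability $\mathrm{Err}(w_t)^B$. Thus $\sum_{t<T}\mathbb E\,\mathrm{Err}(w_t)^B\le2G(T)$, and the inequalities of Markov and Jensen give (a).

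Without replacement, the conditional probability is at least $1/\binom nB$ whenever $B$ instances are misfit. This gives the bound in (b). If $B$ instances stayed misfit forever with positive probability, the expected count would grow linearly in $T$, contradicting that bound. ∎

For vanilla training, $\mathbb E_tC_t\ge\mathrm{Err}(w_t)/2$. Lemma 8 then gives
$$\sum_{t<T}\mathbb E\,\mathrm{Err}(w_t)\le2G(T).\tag{4}$$

### B.2 Proof of Theorem 3

In the next two lemmas, the weights need only be nonnegative and sum to at most one. For a nonempty subset $K$ and $\delta\in(0,1]$, put
$$Y_\delta(w)=\|w\|-(1+\delta)\langle w,u_K\rangle,\qquad\theta_t=(1+\delta/2)\gamma_K\|w_t\|.$$
We always have $Y_\delta(w)\ge-\delta\|w\|$. Moreover, $Y_\delta(w)<0$ implies $\|\hat w-u_K\|\le\sqrt{2\delta}$.

**Lemma 9.** *If $\gamma_K\|w_t\|\ge\max\{1,2\alpha R^2/\delta\}$, then*
$$Y_\delta(w_{t+1})-Y_\delta(w_t)\le\alpha\Big(-\frac{\delta\gamma_K}4C_t^K+\gamma_Ke^{-\theta_t}+4RC_t^H\Big).$$

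*Proof.* Let $v=w_{t+1}-w_t$. Then
$$\|w_{t+1}\|\le\|w_t\|+\langle\hat w_t,v\rangle+\frac{\|v\|^2}{2\|w_t\|},$$
and the last term is at most $\alpha\delta\gamma_KC_t/4$.

By (2), the instances in $K$ contribute at most $\alpha(1+\delta/2)\gamma_KC_t^K+\alpha\gamma_Ke^{-\theta_t}$ to $\langle\hat w_t,v\rangle$. They contribute at least $\alpha\gamma_KC_t^K$ to $\langle u_K,v\rangle$. The other instances contribute at most $\alpha RC_t^H$ in absolute value to each inner product. Add these bounds and use $\gamma_K\le R$. ∎

**Lemma 10.** *Suppose that $\mathbb E_tC_t\ge\kappa e^{-\gamma\|w_t\|}$ for all $t$ and some constant $\kappa>0$. Then $\|w_t\|\to\infty$ and $\hat w_t\to u$ almost surely.*

*Proof.* If $\sum C_t<\infty$, then $w_t$ converges, so $\mathbb E_tC_t$ is bounded away from zero. By (BC) this has probability zero. Hence $\sum C_t=\infty$, and $\|w_t\|\ge\langle w_t,u\rangle\to\infty$.

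Fix $\delta$ and let $K$ be the whole training set. For large $t$ we have $e^{-\theta_t}\le(\delta/8)\mathbb E_tC_t$. Lemma 9 then gives
$$Y_\delta(w_{t+1})-Y_\delta(w_t)\le\frac{\alpha\delta\gamma}4\Big(\frac12\mathbb E_tC_t-C_t\Big).$$
By (BC), $Y_\delta(w_t)\to-\infty$. Now let $\delta\to0$. ∎

By the definition of $\gamma$, some training instance has $z_{w_t}(x)\le\gamma\|w_t\|$. With probability at least $n^{-B}$, the batch consists of $B$ copies of it. Therefore $\mathbb E_tC_t\ge\frac12n^{-B}e^{-\gamma\|w_t\|}$ under every normalized rule, and Lemma 10 proves the theorem. ∎

### B.3 Proof of Theorem 4

Both points have inner product $8\gamma_0/3$ with $v=(16\gamma_0/3,1)$, and $\|v\|\le\|v\|_1\le1.02$. Hence $\gamma\ge(8/3-1.02)\gamma_0/1.02\ge\gamma_0$. The bound $R=2$ is immediate.

Let $K$ consist of the first point and $H$ of the second. Write $z_K,z_H$ for their adversarial margins at $w_t=(s_t,h_t)$.

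*Step 1: the margins.* An optimal perturbation satisfies $|\Delta_j|\le\epsilon$ and $\Delta_jw_j\le0$ in each coordinate. So
$$h_{t+1}=h_t+d_t+8\gamma_0\alpha C_t^H,\qquad |d_t|\le\gamma_0,\quad d_th_t\le0.$$
Since $|h_t+d_t|\le\max\{|h_t|,\gamma_0\}$, induction gives $|h_t|\le\gamma_0+8\gamma_0A_t^H$.

Let $\tau$ be the first $t$ with $A_t^H>10^{-3}\gamma_0^{-2}$. For $t<\tau$ we have $9\gamma_0|h_t|\le0.1$. Consequently,
$$z_K\le s_t/2,\quad z_H\le0.1-s_t,\quad|z_K|\le0.51|s_t|+0.1,\quad|z_H|\ge0.99|s_t|-0.1.\tag{5}$$
Put $\psi(s)=e^{-\max(s,0)/3}$ and $\psi_t=\psi(s_t)$. Then
$$\sigma'(z_H)/\sigma'(z_K)\le4e^{0.2-0.48|s_t|}\le5\psi_t.$$

*Step 2: mixed batches.* Let $P_k$ be the probability that a batch has $k$ hard instances, and let $N_k=(B-k)\sigma(z_K)+k\sigma(z_H)$. For such a batch,
$$C^K_t=\frac{(B-k)\sigma'(z_K)}{N_k},\qquad C_t^H=\frac{k\sigma'(z_H)}{N_k}.$$
For $1\le k\le B-1$ we have $N_{k-1}\le2N_k$ and $kP_k=\frac q{1-q}(B-k+1)P_{k-1}$. Compare the $k$-th term of $\mathbb E_tC_t^H$ with the $(k-1)$-th term of $\mathbb E_tC_t^K$, and bound the term $k=B$ by $q^B$. For $t<\tau$ this gives
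$$\mathbb E_tC_t^H\le q^B+\frac{10q}{1-q}\psi_t\mathbb E_tC_t^K\le q^B+0.11\,\psi_t\mathbb E_tC_t^K.\tag{6}$$

*Step 3: a potential.* Let $\phi(s)=\int_s^\infty\psi$, so that $\phi\ge0$ and $\phi(0)=3$. In one step, the easy instances raise $s_t$ by between $0.49\alpha C_t^K$ and $0.51\alpha C_t^K$. The hard instances lower it by at most $1.01\alpha C_t^H$. Since $\log\psi$ is $\frac13$-Lipschitz,
$$\phi(s_{t+1})-\phi(s_t)\le\alpha\psi_t\,(-0.41\,C_t^K+1.42\,C_t^H).$$
For $t<\tau$, (6) bounds the conditional expectation of the right side by $\alpha(-\frac14\psi_t\mathbb E_tC_t^K+\frac32q^B)$. Summing, and then using (6) again, gives
$$V:=\mathbb E\sum_{t<T\wedge\tau}\alpha\psi_tC_t^K\le12+6\alpha Tq^B,\qquad\mathbb EA^H_{T\wedge\tau}\le2+2\alpha Tq^B.$$
By Markov's inequality, $\mathbb P(\tau\le T)\le2000\gamma_0^2+0.2\le0.21$.

*Step 4: counting.* If $t<\tau$ and $\mathrm{Err}(w_t)<q$, then both margins are positive. By (5), $s_t,z_K,z_H\in(0,0.1)$, so $\psi_t\mathbb E_tC_t^K\ge0.4$. The expected number of such steps before $T$ is therefore at most
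$$V/(0.4\alpha)\le30/\alpha+15Tq^B\le0.17\,T,$$
where we used $\alpha T\ge2499$. Steps with $\tau\le t<T$ contribute at most $0.21\,T$ in expectation. The total is below $T/2$. ∎

### B.4 Proof of Theorem 5

Call $w$ *$\delta$-split* if $z_w\ge0$ on $K$ and $z_w\le-(1+\delta/2)\gamma_K\|w\|$ on $H$. Let $\tau$ be the first $t$ at which $w_t$ is not $\delta$-split or the batch is contained in $H$.

**Lemma 11.** *Let $\Lambda\ge0$, and run the confidence rule from $w_0=Mu_K$, where*
$$M\ge\frac4{\delta\gamma_K}\max\{\alpha R^2,\log Q\},\qquad Q=\frac{32n\,(\gamma_K+2B(4R+\Lambda))}{\delta\gamma_K}.$$
*With probability at least $1-e^{-2M/(\alpha\gamma_K)}$, all $t\le\tau$ satisfy*
$$\|w_t\|>M/2,\qquad\|\hat w_t-u_K\|\le\sqrt{2\delta},\qquad\Lambda A_t^H\le\delta\|w_t\|.$$

*Proof.* Put $Z_t=Y_\delta(w_t)+\Lambda A_t^H$, so that $Z_0=-\delta M$. All three conclusions follow from $Z_t<-\delta M/2$.

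Suppose that $t<\tau$ and $\|w_t\|>M/2$. The batch meets $K$, so $\sum_l\sigma(z_{t,l})\ge1/2$. Also, some instance of $K$ has margin in $[0,\gamma_K\|w_t\|]$. Together with (3), these facts give
$$C_t^H\le2Be^{-\theta_t},\qquad\mathbb E_tC_t^K\ge\frac{e^{-\gamma_K\|w_t\|}}{4n}\ge\frac{Qe^{-\theta_t}}{4n}.\tag{7}$$
Lemma 9 and the definition of $Q$ now yield
$$Z_{t+1}-Z_t\le\frac{\alpha\delta\gamma_K}4\Big(\frac12\mathbb E_tC_t^K-C_t^K\Big).\tag{8}$$

For all $t$, define $U_t=\sum_{t'<t}(\frac12\mathbb E_{t'}C_{t'}^K-C_{t'}^K)$. Since $e^{-c}\le1-c/2$ on $[0,1]$, the process $e^{U_t}$ is a nonnegative supermartingale starting at one. By Ville's maximal inequality, with the stated probability $U_t<2M/(\alpha\gamma_K)$ for all $t$. On that event, induction with (8) gives
$$Z_t\le Z_0+\alpha\delta\gamma_KU_t/4<-\delta M/2\qquad\text{for all }t\le\tau.\qquad∎$$

*Part (a).* By the strict margin condition, we can choose $\delta\le\min\{1,\zeta^2/2\}$ so small that $\|\hat w-u_K\|\le\sqrt{2\delta}$ forces $w$ to be $\delta$-split. Apply Lemma 11 with $\Lambda=0$ and $L$ large. On its event, every $w_t$ with $t\le\tau$ is $\delta$-split. Hence $\tau=\tau_H$, which proves the first claim.

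If $\tau_H=\infty$, then (7) and (8) hold for all $t$ on this event. Suppose that $\sum C_t^K<\infty$. By (BC) and (7), also $\sum C_t^H<\infty$, so $w_t$ converges. Then $\mathbb E_tC_t^K$ is bounded away from zero, which contradicts (BC).

So $\sum C_t^K=\infty$ almost surely on the event. By (8) and (BC), $Z_t\to-\infty$, and hence $\|w_t\|\to\infty$. A $\delta$-split vector is $\delta'$-split for every $\delta'\le\delta$. Thus (8) holds with $\delta'$ in place of $\delta$ for all large $t$, and $Y_{\delta'}(w_t)\to-\infty$. Letting $\delta'\to0$ gives $\hat w_t\to u_K$.

*Part (b).* By (3) and the first paragraph of the proof of Lemma 10, $\sum C_t=\infty$ and $\|w_t\|\to\infty$ almost surely. Choose $\xi>0$ and $x_*\in H$ such that $z_{u_K}(x_*)>-\gamma_K+2\xi$ and $z_{u_K}<-\xi$ on $H$.

On the event $\hat w_t\to u_K$, the following hold for all large $t$:

- The margins on $K$ are at least $(\gamma_K-\xi)\|w_t\|$.
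- $|z_{w_t}(x_*)|\le(\gamma_K-2\xi)\|w_t\|$.
- For $x\in H$, $\langle x',u_K\rangle\le z_{\hat w_t}(x)+R\|\hat w_t-u_K\|\le-\xi$.

The first two facts and (3) give $C_t^K\le4ne^{-\xi\|w_t\|}\mathbb E_tC_t^H$. Since $\sum C_t=\infty$, (BC) shows that $\sum C_t^H=\infty$ and $\sum_{t<T}C_t^K=o(\sum_{t<T}C_t^H)$. By the third fact, the increments of $\langle w_t,u_K\rangle$ are eventually at most $\alpha(RC_t^K-\xi C_t^H)$. So $\langle w_t,u_K\rangle\to-\infty$, which contradicts $\hat w_t\to u_K$. ∎

### B.5 Proof of Theorem 6

*Constants.* Choose $f\in(0,q/4]$ with $q-3f\ge q^{1+\zeta/2}$. Set
$$r^2=\frac6{5(1-q)},\qquad g^2=r^2+\frac1{1-q}=\frac{11}{5(1-q)},\qquad\frac1{\nu^2}=\frac{g^2}{r^4}+f=\frac{55(1-q)}{36}+f.$$
Since $q\le1-q$, $\frac{55}{36}+\frac14<\frac{20}{11}$ and $\frac{55}{36}>\frac{16}{11}$, we have
$$g/2<\nu<r^2/g<g,\qquad\nu<(g^{-2}+q)^{-1/2}.\tag{9}$$

*Test error.* Let $\Phi$ be the upper tail of the standard Gaussian, and let $s=\langle\hat w,\eta\rangle$. The robust test error of $w\ne0$ is
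$$q\,\Phi\big(s-\nu\sqrt{m/n}\big)+(1-q)\,\Phi\big(\sqrt{m/n}\,(rs-\nu)\big).\tag{10}$$
The first term is $q-o(1)$ for every $w$. So the error is $q+o(1)$ when $rs-\nu$ exceeds a positive constant, and $1-o(1)$ when it is below a negative constant.

*Geometry.* Let $X$ be the data matrix and $\Xi$ its noise part. With probability tending to one, $|H|=(q+o(1))n$, and both $\|\Xi\eta\|$ and the spectral norm $\|\Xi\Xi^\top-I\|$ are $O(\sqrt{n/m})=o(n^{-1/2})$ (Vershynin, 2018, Theorems 3.1.1 and 4.6.1). We condition on this event.

Let $\bar r\in\mathbb R^n$ equal $r/\sqrt n$ on $K$ and zero on $H$. The means of the hard instances form a matrix of norm at most $\sqrt{n/m}$. Hence $XX^\top=I+\bar r\bar r^\top$ and $X\eta=\bar r$, up to errors of norm $o(n^{-1/2})$. Uniformly over unit vectors $w=X^\top a$ and indices $i$, it follows that
$$\|a\|^2+s^2=1+o(1),\qquad s=\langle\bar r,a\rangle+o(1),\qquad\langle w,x_i\rangle=a_i+\bar r_is+o(n^{-1/2}).\tag{11}$$

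For $p=2$, the max-margin direction of a set points to the minimum-norm point of its convex hull. The robust margin is the norm of that point minus $\epsilon$. Among convex combinations with mass $\mu$ on $K$, the minimum squared norm is
$$(1+o(1))\,\frac{\mu^2g^2+(1-\mu)^2/q}n.$$
Taking $\mu=1$, and then minimizing over $\mu$, gives
$$\sqrt n\,\gamma_K\to g-\nu,\qquad\langle u_K,\eta\rangle\to r/g,\qquad\sqrt n\,\gamma\to(g^{-2}+q)^{-1/2}-\nu>0.$$
So Assumption 1 holds with $R=2$.

*Part (a).* By (9), there is a constant $\delta\in(0,1]$ such that
$$r\,(r/g-\sqrt{2\delta})>\nu,\qquad\nu>(1+\delta/2)(g-\nu).$$
Apply Lemma 11 with $\Lambda=n$. Since $B\le n$, we have $\log Q=O(\log n)$. So the hypothesis holds for a large constant $L$, and the failure probability tends to zero.

For $p=2$ the update is
$$w_{t+1}=\Big(1-\frac{\alpha\epsilon C_t}{\|w_t\|}\Big)w_t+\alpha\sum_kc_{t,k}x_{t,k}.$$
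For $t\le\tau$, the factor in parentheses lies in $[0,1]$. Hence $\hat w_t=X^\top a$ with $a\ge0$, and $a_j\le A_t^H/\|w_t\|\le1/n$ on $H$. Also, $rs-\nu$ exceeds a positive constant, because $\|\hat w_t-u_K\|\le\sqrt{2\delta}$. By (11),
$$\sqrt n\,z_{\hat w_t}\ge rs-\nu-o(1)>0\ \text{ on }K,\qquad\sqrt n\,z_{\hat w_t}\le-\nu+o(1)\ \text{ on }H.$$

Thus $w_t$ is $\delta$-split for all $t\le\tau$, so $\tau=\tau_H$. By (10), the test error is $q+o(1)$ until then. Finally,
$$\mathbb P\big(\tau_H\le q^{-(1-\zeta)B}\big)\le2q^{-(1-\zeta)B}(q+o(1))^B\to0.$$

*Parts (b) and (c).* Under any normalized rule, $\langle w_t,u\rangle\ge\langle w_0,u\rangle>0$. So $w_t\ne0$, and the displayed update keeps $w_t$ in the span of the data.

Let $w=X^\top a$ be a unit vector with $\mathrm{Err}(w)<q-3f$. For large $n$, it fits at least $2fn$ hard instances. By (11), each of them has $a_j\ge(\nu-o(1))/\sqrt n$. The Cauchy–Schwarz inequality gives $s^2\le r^2(1-q)\|a_K\|^2+o(1)$. Substituting both bounds into the first identity of (11),
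$$s^2g^2/r^2+2f\nu^2\le1+o(1).$$
The definition of $\nu$ says that $\nu^2=(r^4/g^2)(1-f\nu^2)$. Therefore
$$r^2s^2\le\nu^2-f\nu^2r^4/g^2+o(1),$$
and by (10) the test error of $w$ is $1-o(1)$.

It remains to count the steps with $\mathrm{Err}(w_t)\ge q-3f$. Here $G(T)=O(n\log(nT))$, and $G(T)/T$ is decreasing. For $T\ge q^{-(1+\zeta)B}$, Theorem 2 bounds the expected fraction of these steps by $O(nB)\,q^{\zeta B/2}$, which tends to zero. For vanilla training, (4) bounds it by $O(n\log(nT)/T)$, which tends to zero when $T/(n\log n)\to\infty$. Markov's inequality finishes both parts. ∎

### B.6 Proof of Proposition 7

Fix an instance $x$ and let $\ell_t=\sigma(-z_{w_t}(x))$. The moving average puts mass $b_t=\rho b_{t-1}+(1-\rho)\ell_t$ on the wrong label, with $b_{-1}=0$. The coefficient of this instance in the update is $(\ell_t-(1-\beta)b_t)/n$, which has absolute value at most $1/n$.

Hence $\|w_{t+1}-w_t\|\le\alpha R$, and $\log\ell_t$ changes by at most $\lambda=\alpha R^2$ per step. Using $e^\lambda\le1+2\lambda$ and $\lambda\le\beta(1-\rho)/4$,
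$$(1-\beta)b_t\le\frac{(1-\beta)(1-\rho)}{1-\rho e^\lambda}\,\ell_t\le\frac{1-\beta}{1-\beta/2}\,\ell_t\le(1-\beta/2)\,\ell_t.$$
So the update has the form (1), with every weight in $[\beta/(2n),1/n]$. It follows that $C_t\ge\frac\beta4\mathrm{Err}(w_t)$ and $C_t\ge\frac\beta{4n}e^{-\gamma\|w_t\|}$. Lemmas 8 and 10 give the two claims. ∎
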